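# Training with Cross-Entropy Loss Functions: A Sharp Threshold and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The comp-sum losses $\ell_\tau^{\rm comp}$ include cross-entropy ($\tau=1$), generalized cross-entropy ($1<\tau<2$) and the mean absolute error ($\tau=2$). Their $\mathcal H$-consistency bounds apply once the loss has been minimized, but for $\tau>1$ the loss is not convex. For which $\tau$ does training produce an accurate classifier? We give the exact answer for linear hypothesis sets and data with normalized margin $\gamma<1/2$. The threshold is
$$\tau_\gamma=\frac{1+\gamma}{1-\gamma}.$$
Below it, gradient descent and stochastic gradient descent reach zero-one error $\epsilon$ in polynomially many steps, for every distribution, every number of classes and every fixed step size. At the threshold, gradient descent can need $e^{\Omega(1/\epsilon)}$ steps. Above it, both methods can fail forever, with an accuracy that tends to zero as the number of classes grows. The same threshold governs the stationary points of the regularized risk. For these we prove zero-one guarantees with no minimizability gap and with the optimal exponent in the noise rate. As applications, we obtain exact thresholds for policy gradient, pass@$k$ objectives and sequence-level losses. For example, REINFORCE with a fixed step size has a distribution-free polynomial-time guarantee exactly when $\gamma>1/3$.

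## 1. Introduction

A surrogate loss is useful if small surrogate risk implies small classification error, and if a training algorithm can make the surrogate risk small. Mao, Mohri and Zhong (2023) established the first property for the *comp-sum losses* $\ell^{\rm comp}_\tau$. Their $\mathcal H$-consistency bounds, a notion due to Awasthi et al. (2022), favor large $\tau$ in two ways. The rate becomes linear at $\tau=2$, and their upper bound on the minimizability gap decreases with $\tau$.

Their experiments favor $\tau=1$. On CIFAR-100, cross-entropy reaches an accuracy of 70.93% and the mean absolute error 8.99%. They attribute this partly to the dependence of the bounds on the number of classes, and partly to optimization, which they do not analyze. Zhang and Sabuncu (2018) had observed that these losses give little weight to examples on which the model is confidently wrong. Does this only slow training down, or can it prevent learning? At which value of $\tau$ does the failure begin?

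We answer both questions for linear hypothesis sets and data separable with margin $\gamma$. In this setting the best-in-class risks and the minimizability gaps are all zero, so any failure is due to training. We prove the following, with $\tau_\gamma=(1+\gamma)/(1-\gamma)$.

* If $1<\tau<\tau_\gamma$, the error of gradient descent decays polynomially on every such distribution. The same holds for the best iterate of stochastic gradient descent.
* If $\tau=\tau_\gamma$, the error of gradient descent after $T$ steps can be of order $1/\log T$.
* If $\tau>\tau_\gamma$, the error need not tend to zero. With $n$ classes, the accuracy can stay below $n^{-\Omega(1)}$ forever.

Since $\tau_\gamma\to1$ as $\gamma\to0$, cross-entropy is the last member of the family that can be trained on all separable data.

We also bound the error of *every* approximate stationary point of the regularized risk, when a fraction $\rho$ of the examples is arbitrary. Let $\theta=(\tau-1)/(\tau_\gamma-1)<1$. With suitable regularization the error is $\tilde O(\rho^{1-\theta})$, and this exponent is optimal. Raising $\tau$, which is usually done to resist label noise, therefore weakens the worst-case noise guarantee of local minimizers.

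The main difficulty is the positive result for unregularized methods. The standard analysis confines the iterates to a ball whose radius is too large by a factor of two, and so reaches only half of the interval $(1,\tau_\gamma)$. We prove an integral inequality showing that the iterates must return to a neighborhood of the smaller ball.

Section 2 gives the definitions. Section 3 treats stationary points and Section 4 treats gradient methods. Section 5 gives the applications, and Section 6 discusses limitations. Related work is in Appendix A and the proofs are in Appendices B to F.

## 2. Preliminaries

Let $\mathcal Y=[n]$ with $n\ge2$, and let $\mathcal D$ be a distribution over examples $\xi=(x,y)$. We consider the hypotheses
$$h_w(x,y)=h_0(x,y)+\langle w,\Psi(x,y)\rangle,\qquad w\in\mathbb R^d,$$
where $\Psi$ is a feature map and $h_0$ is a fixed initial model. This includes linear classifiers with one weight vector per class. The predicted label has the highest score, with ties broken toward the highest index. We write $\mathcal R_{0-1}(w)$ for the zero-one risk.

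Let $p_\xi(w)$ be the softmax probability of the correct label. We assume that $p_\xi(0)\ge1/N$ for some $N\ge2$. When $h_0=0$, we can take $N=n$. The *soft margin* is
$$m_\xi(w)=\log\frac{p_\xi(w)}{1-p_\xi(w)}=-\log\sum_{y'\ne y}e^{h_w(x,y')-h_w(x,y)} .$$

**Separability.** The *difference vectors* of $\xi$ are $z_{\xi,y'}=\Psi(x,y)-\Psi(x,y')$ for $y'\neq y$. We normalize them so that $\|z_{\xi,y'}\|\le1$. Fix a unit vector $w^*$. An example *has margin $\gamma$* if $\langle w^*,z_{\xi,y'}\rangle\ge\gamma$ for all $y'\ne y$. The distribution is *$\gamma$-separable* if, for some $w^*$, this holds almost surely. Throughout, $0<\gamma<1/2$.

**Comp-sum losses.** The comp-sum loss is $-\log p_\xi$ for $\tau=1$, and otherwise
$$\ell^{\rm comp}_\tau=\frac{1-p_\xi^{\,\tau-1}}{\tau-1}.$$
It is convex in $w$ for $\tau\le1$, so our concern is $\tau>1$. We work with a slightly larger family. Let $\sigma(m)=1/(1+e^{-m})$. For $q\ge0$ and $r>0$, the *loss of type $(q,r)$* is $\phi(m_\xi(w))$, where
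$$\phi(m)=\int_m^\infty g(m')\,dm',\qquad g(m)=\sigma(m)^q\,\sigma(-m)^r .$$
Differentiation shows that $\ell^{\rm comp}_\tau$ is the loss of type $(\tau-1,1)$. We write $\mathcal R_\phi(w)=\mathbb E\,\phi(m_\xi(w))$ and set
$$\kappa=\frac{1-\gamma}{2\gamma},\qquad \theta=\frac{q\kappa}{r}. \tag{1}$$
For comp-sum losses, $\theta=(\tau-1)/(\tau_\gamma-1)$. Thus $\theta<1$ if and only if $\tau<\tau_\gamma$.

## 3. Guarantees for Stationary Points

For a non-convex loss, the surrogate estimation error is hard to certify, whereas the gradient can be computed. We therefore bound the zero-one risk at points where the regularized risk
$$F_\lambda(w)=\mathcal R_\phi(w)+\tfrac\lambda2\|w\|^2$$
has a small gradient.

**Theorem 3.1 (Bound for stationary points).** *Assume that $\theta<1$ and that an example drawn from $\mathcal D$ has margin $\gamma$ with probability at least $1-\rho$. Let $\lambda\in(0,1]$ with $\lambda\ge\rho$. Then every $w$ with $\|\nabla F_\lambda(w)\|\le\lambda$ satisfies*
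$$\mathcal R_{0-1}(w)\le\rho+2^{q+r}e^{4q}N^{q+r\theta}\left[\frac{\lambda}{\gamma^2}\Big(4+\log N+\frac1r\log\frac1\lambda\Big)\right]^{1-\theta}.$$

The proof is in Appendix C, and it explains the value of the threshold. Suppose that the examples carry a total gradient weight of about $e^{-rs}$. Stationarity places $w$, up to an additive constant, in the ball whose diameter is the segment from $0$ to $sw^*/\gamma$. In this ball, an example with margin $\gamma$ has soft margin at least about $-\kappa s$. If it is misclassified, its weight is at least about $e^{-q\kappa s}$. Such examples therefore have mass at most about $e^{-(r-q\kappa)s}$, which is small precisely when $\theta<1$.

**Theorem 3.2 (Tightness).** *Fix $q,r>0$ and $\gamma$. Let $\lambda,\rho\ge0$ and $\Delta=\max\{\lambda,\rho\}>0$. Define $\epsilon$ as follows.*

* *If $\theta\le1$, let $\epsilon=c\,\Delta^{1-\theta}/\log^\theta(1/\Delta)$, for a suitable $c=c(q,r,\gamma)>0$.*
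* *If $\theta>1$, let $\epsilon$ be any fixed number in $(0,1)$.*

*For all sufficiently small $\Delta$, there is a problem with $n=d=2$ and $h_0=0$ in which examples have margin $\gamma$ with probability at least $1-\rho$, and $F_\lambda$ has a local minimizer $w$ with $\mathcal R_{0-1}(w)\ge\epsilon$.*

The proof is also in Appendix C. With $\lambda=\rho$, Theorem 3.1 gives the error $\tilde O(\rho^{1-\theta})$. Theorem 3.2 shows that no other vanishing choice of $\lambda$ improves the exponent. Above the threshold, a local minimizer can misclassify almost all of a noiseless distribution.

## 4. The Threshold for Gradient Methods

We now remove the regularization, and assume that $q>0$. We start at $w_0=0$, which loses no generality because $h_0$ is arbitrary. Fix any step size $\eta>0$. We consider three methods.

* **Gradient descent (GD):** $w_{t+1}=w_t-\eta\nabla\mathcal R_\phi(w_t)$.
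* **Stochastic gradient descent (SGD):** the same update, with the gradient averaged over a fresh i.i.d. batch of any size.
* **REINFORCE** (Williams, 1992), for type $(1,1)$: draw $\xi=(x,y)$, draw $\hat y$ from the softmax of $h_{w_t}(x,\cdot)$, and set $w_{t+1}=w_t+\eta\,1_{\hat y=y}\nabla\log p_\xi(w_t)$.

The distribution $\mathcal D$ may be a population or the empirical distribution of a sample.

### 4.1. Guarantees Below the Threshold

For $0<\theta<1$, define
$$c(\theta)=\max\Big\{1-2\theta,\ \frac{1-\theta}{2}\exp\Big(-\frac{1+5\theta}{1-\theta}\Big)\Big\}>0 .$$

**Theorem 4.1 (Convergence below the threshold).** *Assume that $\theta<1$ and that $\mathcal D$ is $\gamma$-separable. For each of the three methods, any $T\ge2$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\min_{t<T}\mathcal R_{0-1}(w_t)\le C\,N^{q+r}\Big(\frac{\log(NT)}{\gamma^2}+\log\frac1\delta\Big)\,T^{-c(\theta)}, \tag{2}$$
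*where $C$ depends only on $q$, $r$ and $\eta$. For GD, the bound holds for the last iterate $w_T$, without the term $\log(1/\delta)$.*

The bound does not depend on the dimension. For a comp-sum loss with $h_0=0$, the factor $N^{q+r}$ is $n^\tau$. On a finite sample, GD reaches zero training error after polynomially many steps and keeps it. As $\tau\to1$, the exponent $c(\theta)$ tends to $1$, the known exponent for cross-entropy.

The proof is in Appendix D. We measure time by $s\approx r^{-1}\log t$ and set $R(s)=\|2\gamma w_t/s-w^*\|$, so that $R\le1$ describes the ball of Section 3. The key step is that, along every trajectory and on every time interval,
$$\int_S^{S'}\big(R(s)^2-1\big)\frac{ds}{s}\le2+\frac4S .$$
The right-hand side does not depend on $S'$. Thus, the iterates cannot stay a fixed factor outside the ball.

### 4.2. Failure at and Above the Threshold

**Theorem 4.2 (Tightness).** *Fix $q,r,\eta>0$ and $\gamma$. Each statement below holds for some $\gamma$-separable problem with $d=2$ and $h_0=0$. The positive constants $c,\epsilon,\zeta$ depend only on the fixed parameters.*

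1. *Let $\theta\le1$ and $T\ge2$. There is a binary problem on which GD satisfies $\mathcal R_{0-1}(w_t)\ge c\,T^{-(1-\theta)}/\log T$ for all $t\le T$.*
2. *Let $\theta>1$. There is a binary problem on which GD satisfies $\mathcal R_{0-1}(w_t)\ge\epsilon$ for all $t$.*
3. *Let $\theta>1$. For all large $n$, there is an $n$-class problem on which GD satisfies $\mathcal R_{0-1}(w_t)\ge1-n^{-\zeta}$ for all $t$.*

*For SGD and REINFORCE, with probability at least $1/2$, the bounds in parts 2 and 3 hold for all sufficiently large $t$.*

The proof is in Appendix E. The binary problems are ordinary linear classification problems with two points in the plane. Theorems 4.1 and 4.2 together give the main result.

**Corollary 4.3 (Sharp threshold for comp-sum losses).** *Fix $\tau>1$, $\gamma\in(0,1/2)$ and $\eta>0$, and let $h_0=0$. Gradient descent on $\ell_\tau^{\rm comp}$ reaches zero-one error $\epsilon$ within $\mathrm{poly}(n,1/\epsilon)$ steps on every $\gamma$-separable problem if and only if*
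$$\tau<\frac{1+\gamma}{1-\gamma}.$$

## 5. Applications

### 5.1. Other Losses and Policy Gradient

The condition $\theta<1$ is equivalent to $\gamma>q/(q+2r)$. It depends only on the ratio of the two tail exponents of $g$. Multiplying a loss by a constant only rescales the step size, so Section 4 gives the following exact values.

| Objective | Loss | Type | Critical margin |
|---|---|---|---|
| Generalized cross-entropy | $(1-p^{\tau-1})/(\tau-1)$ | $(\tau-1,1)$ | $(\tau-1)/(\tau+1)$ |
| Mean absolute error, REINFORCE | $1-p$ | $(1,1)$ | $1/3$ |
| Squared error of a sigmoid unit | $(1-p)^2$ | $(1,2)$ | $1/5$ |
| pass@$k$ | $(1-p)^k$ | $(1,k)$ | $1/(2k+1)$ |
| Variance-normalized policy gradient | $\arccos\sqrt p$ | $(\frac12,\frac12)$ | $1/3$ |

The last row is the large-group limit of the GRPO objective identified by Davis and Recht (2025). The normalization makes both tails heavier by the same factor, so the threshold does not move.

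### 5.2. Sequence-Level Comp-Sum Losses

In an autoregressive model, a training example is a sequence $\xi_1,\dots,\xi_H$. Each $\xi_j$ consists of a context, which contains the correct prefix, and the correct next token. The correct sequence has probability $p=\prod_jp_{\xi_j}$, and the sequence-level loss is $(1-p^{\tau-1})/(\tau-1)$. For $\tau=2$, REINFORCE rewards only completely correct sequences. We use the step size $\eta/H$.

**Corollary 5.1 (Threshold for sequences).** *Assume that all token-level examples have margin $\gamma$ with a common $w^*$. If*
$$1<\tau<1+\frac{2\gamma}{H(1-\gamma)},$$
*then, with probability at least $1-\delta$, $\min_{t<T}\mathbb E[1-p(w_t)]$ is at most $H$ times the right-hand side of (2), with $q=H(\tau-1)$ and $r=1$. If $\tau$ is above this threshold, there is such a problem on which $\mathbb E[1-p(w_t)]$ stays bounded away from zero under GD.*

### 5.3. Two-Layer Networks

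The positive result does not require linearity. Let $y\in\{\pm1\}$ and $\|x\|\le1$, and assume that $y\langle v^*,x\rangle\ge\gamma_0$ almost surely for a unit vector $v^*$. Consider the leaky ReLU network
$$f_V(x)=\frac1{\sqrt k}\sum_{j=1}^k\varepsilon_j\max\{\langle V_j,x\rangle,\ a\langle V_j,x\rangle\},$$
with fixed signs $\varepsilon_j$ and slope $a\in(0,1]$. Its soft margin is $yf_V(x)$.

**Corollary 5.2.** *Let $\gamma=a\gamma_0\in(0,1/2)$ and assume that $\theta<1$. For any width and any initialization $V^0$, GD and SGD satisfy the best-iterate bound (2) with $N=\max\{2,e^{\|V^0\|_F}\}$.*

Both corollaries are proved in Appendix F.

## 6. Discussion

**Choice of the loss.** $\mathcal H$-consistency bounds describe near-global minimizers, and for these a larger $\tau$ helps. In the setting of Theorem 3.1, scaling $w^*$ shows that the infimum of the comp-sum risk is at most $\rho/(\tau-1)$. A minimizing sequence therefore has limiting error at most $\rho/(1-2^{1-\tau})$, which improves with $\tau$. For local minimizers, the worst-case error is of order $\rho^{1-\theta}$ up to logarithms. This deteriorates with $\tau$ and gives no guarantee beyond $\tau_\gamma$.

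**Limitations.** The thresholds are worst-case statements over distributions, for a fixed step size. Training can succeed on a particular dataset above the threshold. Part 3 of Theorem 4.2 shows that the loss alone can cause a collapse in accuracy when there are many classes. It is not a model of the CIFAR-100 experiment, and we report no experiments. For networks, we prove only sufficiency.

**Future work.** For stationary points, the optimal exponent is $1-\theta$. For unregularized GD, we show only that it lies between $c(\theta)$ and $1-\theta$. Its exact value remains open, as do the thresholds for adaptive step sizes.

## 7. Conclusion

On data with margin $\gamma$, a non-convex comp-sum loss has a distribution-free polynomial training guarantee exactly when $\tau<(1+\gamma)/(1-\gamma)$. The same value separates accurate from inaccurate stationary points. These results give a reason to prefer cross-entropy that consistency bounds alone do not reveal.

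## References

Awasthi, P., Mao, A., Mohri, M., and Zhong, Y. H-consistency bounds for surrogate loss minimizers. *ICML*, 2022.

Brady, M. L., Raghavan, R., and Slawny, J. Back propagation fails to separate where perceptrons succeed. *IEEE Trans. Circuits and Systems*, 1989.

Brutzkus, A., Globerson, A., Malach, E., and Shalev-Shwartz, S. SGD learns over-parameterized networks that provably generalize on linearly separable data. *ICLR*, 2018.

Davis, D. and Recht, B. What is the objective of reasoning with reinforcement learning? Preprint, 2025.

Ghosh, A., Kumar, H., and Sastry, P. S. Robust loss functions under label noise for deep neural networks. *AAAI*, 2017.

Gori, M. and Tesi, A. On the problem of local minima in backpropagation. *IEEE Trans. PAMI*, 1992.

Ji, Z. and Telgarsky, M. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.

Lyu, K. and Li, J. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

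Mao, A., Mohri, M., and Zhong, Y. Cross-entropy loss functions: Theoretical analysis and applications. *ICML*, 2023.

Mei, J., Xiao, C., Szepesvári, C., and Schuurmans, D. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

Mei, J., Dai, B., Agarwal, A., Ghavamzadeh, M., Szepesvári, C., and Schuurmans, D. Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS*, 2023.

Mei, S., Bai, Y., and Montanari, A. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 2018.

Mohri, M. and Zhong, Y. Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.

Mousavi-Hosseini, A. and Erdogdu, M. A. Post-training with policy gradients: Optimality and the base model barrier. Preprint, 2026.

Novikoff, A. B. J. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

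Schaul, T., Borsa, D., Modayil, J., and Pascanu, R. Ray interference: A source of plateaus in deep reinforcement learning. Preprint, 2019.

Schliserman, M. and Koren, T. Multiclass loss geometry matters for generalization of gradient descent in separable classification. arXiv:2505.22359, 2025.

Shamir, O. Gradient methods never overfit on separable data. *JMLR*, 2021.

Sontag, E. D. and Sussmann, H. J. Back propagation separates where perceptrons do. *Neural Networks*, 1991.

Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

Sypherd, T., Diaz, M., Cava, J. K., Dasarathy, G., Kairouz, P., and Sankar, L. A tunable loss function for robust classification: Calibration, landscape, and generalization. *IEEE Trans. Information Theory*, 2022.

Williams, R. J. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

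Wu, J., Bartlett, P. L., Telgarsky, M., and Yu, B. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.

Zhang, Z. and Sabuncu, M. Generalized cross entropy loss for training deep neural networks with noisy labels. *NeurIPS*, 2018.

Zhong, Y. Fundamental novel consistency theory: H-consistency bounds. arXiv:2512.22880, 2025.

## A. Related work

**Consistency guarantees.** Zhong (2025) gives an account of $\mathcal H$-consistency bounds, and Mohri and Zhong (2026) design smooth losses with linear bounds. These bounds take the surrogate estimation error as given. Ghosh et al. (2017) and Zhang and Sabuncu (2018) proposed losses with $\tau>1$ for learning with label noise. Sypherd et al. (2022) study the same family under the name $\alpha$-loss and prove local quasi-convexity properties on bounded parameter sets. S. Mei et al. (2018) analyze non-convex losses in well-specified models.

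**Separable data.** The convergence theory for logistic-type losses (Soudry et al., 2018; Ji and Telgarsky, 2019; Shamir, 2021; Wu et al., 2024; Schliserman and Koren, 2025) assumes convexity, or a derivative that does not vanish on badly misclassified examples. Both assumptions fail for $\tau>1$. Lyu and Li (2020) start from a point that already classifies the data. Whether a sigmoid unit trained with squared error separates separable data is an old question (Brady et al., 1989; Sontag and Sussmann, 1991; Gori and Tesi, 1992). In our setting the unregularized risk has no stationary point, and failure occurs at infinity.

**Policy gradient.** J. Mei et al. (2020) prove convergence for tabular softmax policies, and J. Mei et al. (2023) give ordering conditions for bandits with linear features. Mousavi-Hosseini and Erdogdu (2026) study linear autoregressive policies under a margin condition, with guarantees for variants of policy gradient in terms of the base model. Schaul et al. (2019) describe how progress on one context can suppress another, which is the mechanism in our lower bounds. We are not aware of an earlier exact threshold.

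**Techniques.** Tracking $\langle w_t,w^*\rangle$ and $\|w_t\|^2$ is the perceptron argument (Novikoff, 1962). Brutzkus et al. (2018) applied it to leaky ReLU networks, and Corollary 5.2 uses their reference direction. Comparing $w_t$ with a multiple of $w^*$ of logarithmic length follows Ji and Telgarsky (2019) and, for large steps, Wu et al. (2024). This yields the range $\theta<1/2$. The full range requires the new inequality (9).

## B. Basic inequalities

Let $M=\log N$. The definition of $g$ gives
$$2^{-q-r}\min\{e^{qm},e^{-rm}\}\le g(m)\le\min\{1,e^{qm},e^{-rm}\},\qquad -r\le\frac{g'(m)}{g(m)}\le q. \tag{3}$$
A misclassified example has $m_\xi\le0$. Hence $\mathcal R_{0-1}\le\mathcal R_\phi/\phi(0)$.

**Lemma B.1.** *For all $w$ and $\xi$:*

* *(P1) $m_\xi(0)\ge-M$ and $\|\nabla m_\xi(w)\|\le1$.*
* *(P2) $\langle w,\nabla m_\xi(w)\rangle\le m_\xi(w)+M$.*
* *(P3) If $\xi$ has margin $\gamma$, then $\langle w^*,\nabla m_\xi(w)\rangle\ge\gamma$.*

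*Consequently, if $\xi$ has margin $\gamma$, then for all $c\ge0$,*
$$m_\xi(w)\ge-M+\gamma c-\|w-cw^*\|. \tag{4}$$

*Proof.* We have $m_\xi(0)\ge\log p_\xi(0)\ge-M$. The gradient of $m_\xi$ is a convex combination of the difference vectors, which gives (P1) and (P3). The function $m_\xi$ is concave, so $\langle w,\nabla m_\xi(w)\rangle\le m_\xi(w)-m_\xi(0)$, which gives (P2). Integrating (P3) yields $m_\xi(cw^*)\ge-M+\gamma c$. Inequality (4) follows because $m_\xi$ is 1-Lipschitz. ∎

## C. Proofs for stationary points (Theorems 3.1 and 3.2)

**Proof of Theorem 3.1.** Write $m=m_\xi(w)$ and set
$$A=\mathbb E\,g(m)\in(0,1],\qquad s=M+\frac1r\log\frac1A,\qquad\omega=\langle w,w^*\rangle .$$
By assumption, $\|\lambda w-\mathbb E[g(m)\nabla m]\|\le\lambda$. Taking the inner product with $w^*$ and using (P1) and (P3) gives
$$\lambda\omega\ge\gamma A-(1+\gamma)\rho-\lambda\ge\gamma A-3\lambda. \tag{5}$$

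Apply Jensen's inequality under the probability measure $g(m)\,d\mathcal D/A$. Since $g(m)e^{rm}\le1$,
$$\frac{\mathbb E[g(m)\,m]}{A}\le\frac1r\log\frac{\mathbb E[g(m)e^{rm}]}{A}\le\frac1r\log\frac1A .$$
Taking the inner product with $w$ and using (P2), we obtain $\lambda\|w\|^2\le As+\lambda\|w\|$. By (5),
$$\|w\|^2\le\frac s\gamma(\omega+3)+\|w\| .$$

Let $c=s/(2\gamma)$ and $b=\|w-cw^*\|$. Then
$$b^2=\|w\|^2-2c\omega+c^2\le c^2+6c+\|w\|\le c^2+7c+b .$$
Hence $(b-\frac12)^2\le(c+\frac72)^2$, that is, $b\le c+4$.

By (4), every example with margin $\gamma$ has $m\ge-M-\kappa s-4$. If such an example is misclassified, (3) gives $g(m)\ge2^{-q-r}e^{-q(M+\kappa s+4)}$. Using $q\kappa=r\theta$, we conclude that
$$\mathcal R_{0-1}(w)\le\rho+2^{q+r}e^{q(M+\kappa s+4)}A=\rho+2^{q+r}e^{4q}N^{q+r\theta}A^{1-\theta}.$$

It remains to bound $A$. We have $\omega\le2c+4$, so (5) gives
$$A\le\frac\lambda\gamma\Big(\frac s\gamma+7\Big)\le\frac{\lambda(s+4)}{\gamma^2}.$$
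Either $A\le\lambda$, or $s\le M+r^{-1}\log(1/\lambda)$. In both cases $A\le\lambda\gamma^{-2}\big(4+M+r^{-1}\log(1/\lambda)\big)$. ∎

**The extremal configuration.** Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and set
$$\chi=\sqrt{\tfrac{1-\gamma}2},\quad\psi=\sqrt{\tfrac{1+\gamma}2},\quad\beta=\frac\gamma\chi,\quad w^*=\chi e_1+\psi e_2,\quad v=-\chi e_1+\psi e_2 .$$
The vectors $w^*$ and $v$ have unit norm, and $\beta<1$ because $\gamma<1/2$. Moreover,
$$\langle w^*,\beta e_1\rangle=\langle w^*,v\rangle=\gamma,\qquad q\chi=\theta r\beta. \tag{6}$$

In all our constructions the correct label is $1$. We specify the difference vectors and set $\Psi(x,1)=0$ and $\Psi(x,y')=-z_{\xi,y'}$. In a binary problem, $m_\xi(w)=\langle w,z_{\xi,2}\rangle$, and $\xi$ is misclassified exactly when this is non-positive. Let $\mathcal D_\epsilon$ be the binary problem with mass $1-\epsilon$ on $\beta e_1$ and mass $\epsilon$ on $v$.

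**Proof of Theorem 3.2.** Let $L=\log(1/\Delta)$. If $\lambda\ge\rho$, use $\mathcal D_\epsilon$. If $\lambda<\rho$, modify $\mathcal D_\epsilon$ by moving mass $\rho/3$ from $\beta e_1$ to each of $-e_1/L$, $-e_2$ and $e_2/L$. For small $\Delta$, the mass of $\beta e_1$ is at least a constant $\pi_0>0$.

Write $w=ae_1+be_2$, and define $a_0$ by $e^{-r\beta a_0}=C_0\Delta L$. If the constant $C_0$ is large enough, then by (3), for all small $\Delta$,
$$\frac1\chi<a_0\le\frac L{r\beta},\qquad\pi_0\beta\,g(\beta a_0)>\Delta(a_0+2).$$

On the region $Q=\{a\ge a_0,\ b\le1\}$ we have $\langle w,v\rangle\le1-\chi a_0<0$, so $v$ is misclassified. By (3) and (6), $g(\langle w,v\rangle)\le e^q(C_0\Delta L)^\theta$ on $Q$. With $c_0=g(-1)/6$, the choice of $\epsilon$ therefore ensures that
$$\epsilon\,g(\langle w,v\rangle)\le c_0\Delta\quad\text{on }Q .$$
It suffices to find a local minimizer in the interior of $Q$. In both cases, on the edge $a=a_0$,
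$$\partial_aF_\lambda\le\Delta(a_0+2)-\pi_0\beta g(\beta a_0)<0 .$$

*Case $\lambda\ge\rho$.* The function $F_\lambda$ is coercive, so it attains its minimum on $Q$. On the edge $b=1$ we have $\partial_bF_\lambda\ge\lambda-c_0\Delta>0$. Hence the minimizer is interior.

*Case $\lambda<\rho$.* Minimize $F_\lambda$ over the rectangle $[a_0,2L/(r\beta)]\times[-L,1]$. For small $\rho$, the three remaining edges satisfy
$$\begin{aligned}
a=\tfrac{2L}{r\beta}:&\quad\partial_aF_\lambda\ge\tfrac\rho{3L}\,g\big(-\tfrac2{r\beta}\big)-\rho^2>0,\\
b=1:&\quad\partial_bF_\lambda\ge\tfrac\rho3g(-1)-c_0\rho-\tfrac\rho{3L}>0,\\
b=-L:&\quad\partial_bF_\lambda\le\tfrac13\rho^{1+r}-\tfrac\rho{3L}g(-1)<0 .
\end{aligned}$$
Again the minimizer is interior. ∎

## D. Proof of convergence below the threshold (Theorem 4.1)

All three methods have the form
$$w_{t+1}=w_t+\eta\int\alpha_t\,\nabla m_\xi(w_t)\,d\nu_t,\qquad0\le\alpha_t\le\min\{1,e^{-rm_\xi(w_t)}\}. \tag{7}$$
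Here $\nu_t$ is $\mathcal D$ or the empirical measure of the batch. For GD and SGD, $\alpha_t=g(m_\xi(w_t))$. For REINFORCE, $\alpha_t=1_{\hat y=y}(1-p_\xi(w_t))$.

Let $A_t=\int\alpha_t\,d\nu_t\in[0,1]$, and let $G_t$ be its conditional expectation given the past. In all three cases, $G_t=\mathbb E_\xi\,g(m_\xi(w_t))$.

**Proposition D.1.** *Assume that $0<\theta<1$, that all the functions $m_\xi$ satisfy (P1), (P2) and (P3), and that $(w_t)$ follows (7) with $w_0=0$. With probability at least $1-\delta$, there are $t<T$ and $D\ge0$ such that $m_\xi(w_t)\ge-D$ for all $\xi$, and $e^{qD}G_t$ is at most the right-hand side of (2).*

*Proof.* Set $l_t=r^{-1}\log(1+\eta t)$ and $s_t=M+\eta/2+l_t$. Let $W_t=\gamma w_t$ and $u_t=\langle W_t,w^*\rangle$.

**Step 1: an energy inequality.** By (P3),
$$u_{t+1}-u_t\ge\gamma^2\eta A_t\ge0 .$$
By (P1) and (P2),
$$\|w_{t+1}\|^2-\|w_t\|^2\le2\eta\int\alpha_t\,(m_\xi(w_t)+M)\,d\nu_t+\eta^2A_t .$$
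If $0\le\alpha\le e^{-rm}$, then $\alpha(m-l)\le e^{-rl}/(er)$ for every real $l$. Taking $l=l_{t+1}$ gives
$$\|w_{t+1}\|^2-\|w_t\|^2\le2\eta A_ts_{t+1}+\frac{2\eta}{er\,(1+\eta(t+1))}\le2\eta A_ts_{t+1}+(s_{t+1}-s_t).$$
Multiplying by $\gamma^2\le1$, we obtain
$$\|W_{t+1}\|^2-\|W_t\|^2\le2s_{t+1}(u_{t+1}-u_t)+(s_{t+1}-s_t).$$

For $s\in[s_t,s_{t+1})$, put $W(s)=W_t$, $u(s)=u_t$ and $G(s)=G_t$. Let $U(s)=\int_{s_0}^su\ge0$. The function $su(s)-U(s)$ vanishes at $s_0$, is constant on each of these intervals, and jumps by $s_{t+1}(u_{t+1}-u_t)$ at $s_{t+1}$. Summing over $t$ therefore gives
$$\|W(s)\|^2\le2\big(su(s)-U(s)\big)+s\qquad(s\ge s_0). \tag{8}$$
Equivalently, $\|W(s)-sw^*\|^2+2U(s)\le s^2+s$. In particular,
$$\|W(s)-sw^*\|\le s+\tfrac12,\qquad u(s)\le2s+1,\qquad2U(s)\le s^2+s .$$

**Step 2: the averaged radius.** Let $R(s)=\|2W(s)/s-w^*\|$. By (8), for almost every $s$,
$$\frac{R(s)^2-1}s=\frac{4(\|W\|^2-su)}{s^3}\le\frac{4(su-2U)}{s^3}+\frac4{s^2}=4\Big(\frac U{s^2}\Big)'+\frac4{s^2}.$$
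Integrate, and use $U(S)\ge0$ and $2U(S')\le S'^2+S'$. For $s_0\le S<S'$, this yields
$$\int_S^{S'}\big(R(s)^2-1\big)\frac{ds}s\le2+\frac4S . \tag{9}$$

**Step 3: the total gradient weight.** Since $e^{-A}\le1-A/2$ on $[0,1]$, the process $\exp\sum_{k<t}(G_k/2-A_k)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_{t<T}G_t\le2\sum_{t<T}A_t+2\log\frac1\delta .$$
Step 1 gives $\eta\sum_{t<T}A_t\le u_T/\gamma^2\le(2s_T+1)/\gamma^2$. Also, $\int_{s_t}^{s_{t+1}}e^{r(s-s_0)}ds=\eta/r$. On the event above, we thus have
$$\int_{s_0}^{s_T}e^{r(s-s_0)}G(s)\,ds=\frac\eta r\sum_{t<T}G_t\le\Lambda:=\frac2r\Big(\frac{2s_T+1}{\gamma^2}+\eta\log\frac1\delta\Big). \tag{10}$$
For GD, $A_t=G_t$ and the term in $\delta$ is not needed. Note that $\Lambda\le C\big(\gamma^{-2}\log(NT)+\log(1/\delta)\big)$.

We now prove the bound for each of the two exponents in the definition of $c(\theta)$.

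**Step 4: the exponent $1-2\theta$, for $\theta<1/2$.** By (10), some $t<T$ has $G_t\le r\Lambda/(\eta T)$. Inequality (4) with $c=s_t/\gamma$, together with Step 1, shows that we may take
$$D=M+2\kappa s_T+\frac1{2\gamma}.$$
We have
$$\frac q{2\gamma}=\frac{r\theta}{1-\gamma}\le2r\theta . \tag{11}$$
Hence $e^{qD}\le CN^{q+r}(1+\eta T)^{2\theta}$, and the bound follows.

**Step 5: the second exponent, for all $\theta<1$.** Let
$$K=\exp\Big(1+\frac{6\theta}{1-\theta}\Big),\qquad S=\frac{s_T}K,\qquad c_*=\frac{1-\theta}{2K}.$$
Then $c_*$ is the second term in $c(\theta)$, and $e^{-r(1-\theta)S/2}\le(1+\eta T)^{-c_*}$.

If $S<s_0+5$, then $(1+\eta T)^{c_*}\le e^{r(s_0+5)}\le CN^r$. The claim then holds with $t=0$ and $D=M$, because $G_0\le1$. So assume that $S\ge s_0+5$.

Let $E$ be the set of $s\in[S,s_T)$ with $G(s)\le\Lambda e^{-r(s-s_0)}$. By (10), its complement in $[S,s_T)$ has Lebesgue measure at most $1$. Using (9) and $R^2-1\ge-1$, we get
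$$\int_E(R^2-1)\frac{ds}s\le2+\frac5S\le3,\qquad\int_E\frac{ds}s\ge\log K-\frac15>\frac{6\theta}{1-\theta}.$$
Hence some $s\in E$ satisfies
$$R(s)-1\le\frac{R(s)^2-1}2\le\frac{1-\theta}{4\theta}.$$

Let $t<T$ be the index with $s\in[s_t,s_{t+1})$. Inequality (4) with $c=s/(2\gamma)$ gives
$$m_\xi(w_t)\ge-M-\kappa s-\frac{(R(s)-1)s}{2\gamma}\ge-D,\qquad D:=M+\kappa s+\frac{(1-\theta)s}{8\theta\gamma}.$$
By (1) and (11), $qD\le qM+r(1+\theta)s/2$. Since $s\in E$ and $s\ge S$,
$$e^{qD}G_t\le\Lambda\,e^{qM+rs_0}\,e^{-r(1-\theta)s/2}\le\Lambda\,e^{r\eta/2}N^{q+r}(1+\eta T)^{-c_*}.\qquad∎$$

**Proof of Theorem 4.1.** By (3), $\phi(m)\le e^{-rm}/r$ for $m\ge0$, and $\phi(m)\le1/q+1/r$ for all $m$. With the lower bound in (3), this gives
$$\phi(m)\le2^{q+r}\Big(\frac1q+\frac1r\Big)e^{qD}g(m)\qquad\text{for all }m\ge-D .$$
Proposition D.1 therefore yields some $t<T$ with $\mathcal R_\phi(w_t)\le B$, where $B$ has the form of the right-hand side of (2). Since $\mathcal R_{0-1}\le\mathcal R_\phi/\phi(0)$, this proves (2).

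Now consider the last iterate of GD. The matrix $-\nabla^2m_\xi$ is a covariance matrix of vectors of norm at most $1$. By (3),
$$\nabla^2(\phi\circ m_\xi)=-g'\,\nabla m_\xi\nabla m_\xi^\top-g\,\nabla^2m_\xi\preceq(r+1)\,g\,I .$$
A step has length at most $\eta$, so along it $g$ grows by a factor of at most $e^{(q+r)\eta}$. Moreover, $g(m)=\int_m^\infty(-g')\le r\phi(m)$. Along the step from $w_k$, the Hessian of $\mathcal R_\phi$ is thus at most
$$r(r+1)\,e^{(q+r)\eta}\,\mathcal R_\phi(w_k)\,I .$$
It follows that $\mathcal R_\phi(w_{k+1})\le\mathcal R_\phi(w_k)$ whenever
$$\mathcal R_\phi(w_k)\le B_0:=\frac{2e^{-(q+r)\eta}}{\eta r(r+1)} .$$
If $B\le B_0$, then $\mathcal R_\phi(w_T)\le B$. Otherwise, $\mathcal R_{0-1}(w_T)\le1\le B/B_0$. In both cases the claim holds after enlarging $C$. ∎

## E. Proof of the lower bounds (Theorem 4.2)

We use the vectors of Appendix C. Every difference vector below is either $v$ or a positive multiple of $e_1$. We can therefore write
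$$w_t=a_te_1+b_tv,$$
where $a_0=b_0=0$ and the increments $\Delta a_t,\Delta b_t$ lie in $[0,\eta]$. We have $\langle w_t,e_1\rangle=a_t-\chi b_t$ and $\langle w_t,v\rangle=b_t-\chi a_t$. An example with $v$ among its difference vectors is misclassified whenever $b_t\le\chi a_t$.

At $w=ae_1+bv$, write $-\nabla\mathcal R_\phi(w)=Pe_1+Qv$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $q,r,\gamma,\eta$.

**Lemma E.1.** *Let $\mu>0$, $I=e^{\mu\eta}/\mu$ and $\epsilon'\le\min\{\chi,1/(2I)\}$. Assume that*
$$Q\le\epsilon'e^{-\mu a}P\qquad\text{for all }a\ge0,\ b\in[0,1].$$
*Then GD satisfies $b_t\le\chi a_t$ for all $t$. With probability at least $1/2$, SGD and REINFORCE satisfy this for all large $t$.*

*Proof.* Comparison with an integral gives, along every trajectory,
$$\sum_{k<t}e^{-\mu a_k}\Delta a_k\le\min\{a_t,I\}.$$
For GD, induction yields $b_t\le\epsilon'\min\{a_t,I\}\le\min\{\chi a_t,1/2\}$.

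For the stochastic methods, let $J$ be the first time at which $b_t>1$. The conditional means of $\Delta a_k$ and $\Delta b_k$ are $\eta P$ and $\eta Q$. Hence
$$\mathbb E\,b_{J\wedge t}\le\epsilon'\,\mathbb E\sum_{k<J\wedge t}e^{-\mu a_k}\Delta a_k\le\frac12 ,$$
and so $\mathbb P(J<\infty)\le1/2$.

On the event $J=\infty$, we have $a_t\to\infty$ almost surely. Indeed, if $(a_t)$ were bounded, $P$ would be bounded away from zero along the trajectory. Lévy's conditional Borel–Cantelli lemma would then give $\sum_k\Delta a_k=\infty$, a contradiction. Thus $b_t\le1\le\chi a_t$ for all large $t$. ∎

**Parts 1 and 2.** Consider $\mathcal D_\epsilon$ with $\epsilon\le1/2$. For $a\ge0$ and $b\in[0,1]$, (3) gives
$$P=(1-\epsilon)\beta\,g\big(\beta(a-\chi b)\big)\asymp e^{-r\beta a},\qquad Q=\epsilon\,g(b-\chi a)\lesssim\epsilon\,e^{-q\chi a}.$$
By (6),
$$Q\lesssim\epsilon\,e^{(1-\theta)r\beta a}P. \tag{12}$$
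If $\theta>1$, Lemma E.1 applies with $\mu=(\theta-1)r\beta$ and a sufficiently small constant $\epsilon$. This proves part 2.

Let $\theta\le1$, and suppose that $b_k\le1$ for all $k<t$, where $t\le T$. Then $\Delta a_k=\eta P\lesssim e^{-r\beta a_k}$, so $e^{r\beta a_{k+1}}-e^{r\beta a_k}\lesssim1$. It follows that $e^{r\beta a_t}\lesssim T$ and $a_t\lesssim\log T$. By (12),
$$b_t\lesssim\epsilon\,T^{1-\theta}a_t .$$
For $\epsilon=c\,T^{-(1-\theta)}/\log T$ with $c$ small, this gives $b_t\le\min\{1,\chi a_t\}$. Induction on $t$ proves part 1.

**Part 3.** Since $\theta>1$ and $\beta<1$, we can choose $\beta_1\in(\beta,1]$ with $r\beta_1<q\chi$. Let $n\ge3$. There are two inputs.

* The *rare* input has probability $\pi$. All its difference vectors equal $\beta_1e_1$.
* The *common* input has probability $1-\pi$. One of its difference vectors is $v$, and the other $n-2$ equal $\beta e_1$.

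This problem is $\gamma$-separable. Let $a\ge0$ and $b\in[0,1]$. The rare input has soft margin $\beta_1a-\log n+O(1)$, so by (3),
$$P\gtrsim\pi\min\big\{n^{-q}e^{q\beta_1a},\ n^re^{-r\beta_1a}\big\}.$$

For the common input, $e^{-m}=Z_1+Z_2$, where
$$Z_1=(n-2)e^{-\beta(a-\chi b)}\asymp ne^{-\beta a},\qquad Z_2=e^{\chi a-b}\asymp e^{\chi a}.$$
Since $g(m)\le e^{qm}$, we have $Q\le Z_2/(Z_1+Z_2)^{1+q}$. Let $\zeta_0=\min\{1,r,q(\beta_1-\beta)/4\}$. Then both of the following hold:
$$Q\le Z_1^{-q}\Big(\frac{Z_2}{Z_1}\Big)^{\zeta_0}\lesssim n^{-q-\zeta_0}e^{(q\beta+2\zeta_0)a},\qquad Q\le Z_2^{-q}\lesssim e^{-q\chi a}.$$
Use the first bound when the minimum in the estimate of $P$ is its first term, and the second bound otherwise. This gives
$$\frac QP\lesssim\frac{n^{-\zeta_0}}\pi\,e^{-\mu a},\qquad\mu=\min\Big\{\frac{q(\beta_1-\beta)}2,\ q\chi-r\beta_1\Big\}>0 .$$
Take $\zeta=\zeta_0/2$ and $\pi=n^{-\zeta}$. For large $n$, Lemma E.1 applies, so the common input is misclassified as claimed. ∎

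## F. Proofs for the applications (Corollaries 5.1 and 5.2)

**Proof of Corollary 5.1.** The negative gradient of the sequence-level loss is
$$p^{\tau-1}\sum_{j=1}^H(1-p_{\xi_j})\nabla m_{\xi_j}.$$
With step size $\eta/H$, the update has the form (7) with $r=1$. The measure $\nu_t$ also averages over positions, and $\alpha_t=p^{\tau-1}(1-p_{\xi_j})$. For REINFORCE, the factor $p^{\tau-1}=p$ is replaced by the indicator that the sampled sequence is correct.

Let $q=H(\tau-1)$. The assumption on $\tau$ is then $\theta<1$, so Proposition D.1 applies. At the time $t$ that it provides, every token has $p_{\xi_j}\ge e^{-D}/2$. Using $1-p\le\sum_j(1-p_{\xi_j})$, we get
$$G_t\ge\frac{2^{-q}e^{-qD}}H\,\mathbb E[1-p(w_t)] .$$
This proves the first claim.

For the second claim, draw one difference vector from $\mathcal D_\epsilon$ and use it at every position. Then $p=\sigma(m)^H$, and the update is exactly GD on the loss of type $(q,1)$. Since now $\theta>1$, the proof of part 2 of Theorem 4.2 gives $\mathbb E[1-p(w_t)]\ge\epsilon/2$ for all $t$. ∎

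**Proof of Corollary 5.2.** Let $w=V-V^0$, and let $w^*$ be the unit-norm matrix with rows $\varepsilon_jv^*/\sqrt k$. The $j$th row of $\nabla m_\xi$ is $\varepsilon_ja_jyx/\sqrt k$, where $a_j\in[a,1]$ is the slope used by the $j$th unit. Hence
$$\|\nabla m_\xi\|\le1,\qquad\langle w^*,\nabla m_\xi\rangle\ge a\gamma_0=\gamma .$$
By homogeneity, $\langle V,\nabla m_\xi\rangle=m_\xi$. Therefore the initial margin is at least $-\|V^0\|_F$, and $\langle w,\nabla m_\xi\rangle\le m_\xi+\|V^0\|_F$.

Thus (P1), (P2) and (P3) hold. Inequality (4) follows as before, since $m_\xi$ is piecewise linear. These are the only properties of $m_\xi$ used in the proof of the best-iterate bound. ∎
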